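\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax estimation of functional singular components in white noise: a recovery threshold and infinitely many elbows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain minimax rates for the individual components of the functional singular value decomposition of a surface observed in Gaussian white noise. The surface belongs to an anisotropic Sobolev ball of known smoothness and may have infinite rank. The singular value of interest may be small, but it is separated from the others by a fixed fraction of its size. For the eigenfunctions we find the rate, up to constants, uniformly as this singular value decreases to zero. This identifies the point at which a component is lost in the noise. For the singular value we find the rate, up to constants, whenever it exceeds the detection boundary by an arbitrarily small power of the noise level. This rate has infinitely many elbows, which accumulate at the detection boundary, however smooth the surface is. The estimators can be computed in polynomial time. Both rates extend, with an additional sampling term, to samples of random surfaces taking values in the ball.
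\end{abstract}

\section{Introduction}

Many functional datasets consist of surfaces whose two arguments have different meanings, such as mortality rates by age and calendar year. Gervini (2012) proposed to analyze the mean of such data through its functional singular value decomposition (FSVD),
\begin{equation}
\mu(s,t)=\sum_{k\geq1}\lambda_k^{1/2}\phi_k(s)\psi_k(t). \label{fsvd}
\end{equation}
What one plots and interprets are the individual terms, including weak ones. In his mortality example the third component describes the war years, although its singular value is about $1.5\%$ of the first.

The proposal rests on two ideas. One is that the components can be estimated well without first estimating $\mu$ well. The other is that weak components should be retained until noise makes them unrecognizable. The supporting theory is a consistency result for a fixed spline basis. It does not say how accurately a component can be estimated, or how weak it can be.

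In this paper we answer these questions in Gaussian white noise of level $\eps$. The surface has known Sobolev smoothness $\alpha$ in $s$ and $\beta$ in $t$. Its $k$th singular value is of order $\tau$ and is separated from the others by a fixed multiple of $\tau$. Nothing else is assumed about the remaining components. Put
\begin{equation}
D=\frac12\Big(\frac1\alpha+\frac1\beta\Big),\qquad u_*=\frac{2}{2+D},\qquad \delta=\eps^{u_*},\qquad a=\eps^{2\alpha/(2\alpha+1)}. \label{scales}
\end{equation}
Here $a$ is the rate of univariate smoothing. The rate for detecting a nonzero surface is $\delta$, and the rate for estimating the surface in $L^2$ is the much slower $\eps^{1/(1+D)}$ (Ingster and Stepanova, 2011).

We show that the minimax error for $\phi_k$ is of order $\min\{1,a/\tau+\delta^2/\tau^2\}$. Thus the eigenfunction in the smoother variable can be recovered all the way down to the detection boundary. The answer for $\lambda_k^{1/2}$ is less expected. If $\tau\geq\eps^{\bar u}$ for some $\bar u<u_*$, the minimax error is of order
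\[
\max_{m\geq1}\ \delta_m^m/\tau^{m-1},
\]
for an explicit sequence $\delta_m$ that starts at $\delta_1=\eps$ and tends to $\delta$. Infinitely many of these terms take a turn as the largest when the component weakens. To our knowledge neither rate was known. We do not study exact constants or adaptation to $\alpha$ and $\beta$, and for the singular value we leave open the critical window $\tau=\eps^{u_*+o(1)}$.

Two-way regularized decompositions were studied by Huang et al.\ (2009), and error bounds under both smoothness and low rank by Koltchinskii and Rangel (2013) and Han et al.\ (2024). Minimax theory for the eigenfunctions of a covariance (e.g.\ Yan and Yao, 2026) concerns a different experiment. The closest result to our eigenfunction rate is that of Cai and Zhang (2018). For a finite low-rank matrix without smoothness, they found different rates for the left and right singular spaces, each with a linear and a quadratic term. The removal of diagonal bias from a Gram matrix, which we also use, is treated by Zhang et al.\ (2022).

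A singular value is a smooth functional of $\mu$. For quadratic functionals the rate has a single elbow, at smoothness $1/4$ (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990), and higher-order integral functionals have the same one (Birg\'e and Massart, 1995; Kerkyacharian and Picard, 1996). General smooth functionals of a Gaussian mean are treated by Nemirovski (2000) and Koltchinskii and Zhilova (2021). Our estimator follows Nemirovski in estimating Taylor terms without bias, and Robins et al.\ (2008) in truncating higher-order terms jointly in their frequencies. Our lower bounds use the information-percolation method of Polyanskiy and Wu (2019) and Abbe and Boix-Adser\`a (2020). The new ingredients are a truncation rule that loses no logarithmic factor at any order, and a chain of random blocks that matches it order by order.

Section 2 sets up the problem. Eigenfunctions are treated in Section 3 and singular values in Section 4. Section 5 describes the elbows and gives examples, and Section 6 deals with samples of surfaces. All proofs are in the Appendix.

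\section{The model}

Let $\Theta=(\theta_{ij})_{i,j\geq1}$ be the coefficients of $\mu$ in a product of orthonormal bases, for instance cosine bases. We identify functions with their coefficients and write $e_i$ for the coordinate vectors. The kernel $\int\mu(s_1,t)\mu(s_2,t)\,dt$ then becomes $K=\Theta\Theta^T$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and eigenvectors $\phi_k$. We observe
\begin{equation}
Y_{ij}=\theta_{ij}+\eps Z_{ij}, \label{model}
\end{equation}
where the $Z_{ij}$ are independent $N(0,1)$. Fix $\alpha,\beta,L>0$, an index $k\geq1$ and $0<g\leq1/4$, and define
\begin{align*}
\mathcal B&=\Big\{\Theta:\sum_{i,j}(i^{2\alpha}+j^{2\beta})\theta_{ij}^2\leq L^2\Big\},\\
\mathcal F(\tau)&=\big\{\Theta\in\mathcal B:\ g\tau\leq\lambda_k^{1/2}\leq\tau/g,\ \ |\lambda_l^{1/2}-\lambda_k^{1/2}|\geq g\tau\text{ for all }l\neq k\big\}.
\end{align*}
The minimax root mean squared errors are
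\[
R_\phi=\inf_{\hat\phi}\sup_{\mathcal F(\tau)}\E^{1/2}\min_\pm\|\hat\phi\pm\phi_k\|^2,\qquad
R_\lambda=\inf_{\hat\lambda}\sup_{\mathcal F(\tau)}\E^{1/2}\big(\hat\lambda^{1/2}-\lambda_k^{1/2}\big)^2.
\]
We define $R_c$ in the same way for $\langle\phi_k,e_1\rangle\langle\phi_k,e_2\rangle$, a low-frequency feature of $\phi_k$ that does not depend on its sign.

Throughout, $\eps$ is sufficiently small and $0<\tau\leq\tau_0$, where $\tau_0\leq1$ is a small constant depending on $\alpha,\beta,L,k$. Some upper limit is needed for $\mathcal F(\tau)$ to be nonempty. The positive constants $c$ and $C$, and those implied by $\asymp$, may depend on the fixed parameters but not on $\eps$ or $\tau$.

\section{Estimation of the eigenfunctions}

We estimate $\phi_k$ by an eigenfunction of an empirical kernel. The kernel uses the frequencies in
\[
\Lambda=\{(i,j):\ i^\alpha\leq a^{-1},\ \ j^\beta\leq\delta^{-1},\ \ i^\alpha j^\beta\leq\delta^{-2}\}.
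\]
Let $Y_\Lambda$ be $Y$ with its entries outside $\Lambda$ set to zero, and let
\begin{equation}
\hat K=Y_\Lambda Y_\Lambda^T-\eps^2\,\mathrm{diag}\big(\#\{j:(i,j)\in\Lambda\}\big)_{i\geq1}. \label{Khat}
\end{equation}
Take $\hat\phi_k$ to be a unit eigenvector for the $k$th largest positive eigenvalue of $\hat K$, or $e_1$ if there is no such eigenvalue. The matrix $\hat K$ does not depend on $k$, $\tau$, $g$ or $L$, so one eigendecomposition serves all components.

\begin{theorem}\label{thm:phi}
For all $\alpha,\beta>0$, uniformly in $0<\tau\leq\tau_0$,
\[
R_\phi\asymp\min\Big\{1,\ \frac a\tau+\frac{\delta^2}{\tau^2}\Big\},
\]
and $\hat\phi_k$ attains this rate.
\end{theorem}

The result for $\psi_k$ follows by exchanging $\alpha$ and $\beta$. Theorem \ref{thm:phi} implies that $\phi_k$ can be estimated consistently, uniformly over $\mathcal F(\tau)$, if and only if $\tau/\max(a,\delta)\to\infty$.

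If $\psi_k$ were known, projecting the data on it would leave a univariate smoothing problem, with rate $a/\tau$. The second term is the cost of not knowing $\psi_k$. It does not affect the rate when $\beta\geq\alpha$, because then $\delta\leq a$. When $\beta<\alpha$ it dominates for weak components. For fixed $\tau$, the univariate rate is attainable if and only if $\beta\geq\alpha/(4\alpha+3)$.

\section{Estimation of the singular values}

For $m\geq1$ define
\[
D_m=\frac{\lfloor m/2\rfloor}{\min(\alpha,\beta)}+\frac{\lfloor (m-1)/2\rfloor}{\max(\alpha,\beta)},\qquad
\delta_m=\eps^{2m/(2m+D_m)},
\]
so that $\eps=\delta_1\leq\delta_m<\delta$ and $\delta_m\to\delta$ as $m\to\infty$. For $\tau>\delta$ let
\begin{equation}
\rho=\max_{m\geq1}\,(\delta_m/\tau)^m. \label{rho}
\end{equation}

\begin{theorem}\label{thm:lambda}
Let $\alpha,\beta>0$ and fix $0<\bar u<u_*$.
\begin{enumerate}
\item[(i)] Uniformly in $\eps^{\bar u}\leq\tau\leq\tau_0$, we have $R_\lambda\asymp\tau\rho$.
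\item[(ii)] If $\alpha\geq\beta$, then $R_c\asymp\rho$ in the same range.
\item[(iii)] There is $c_0>0$ such that $R_\lambda\asymp\tau$ for $0<\tau\leq c_0\delta$.
\end{enumerate}
\end{theorem}

An informal explanation of (\ref{rho}) is the following. The $m$th perturbation term of a singular value is a sum of products of $m$ entries of $\Theta$, along paths with $m-1$ free indices. Smoothness allows a block of norm $x$ to occupy about $x^{-1/\alpha}$ rows and $x^{-1/\beta}$ columns. A chain of $m$ such blocks can move the singular value by $x^m/\tau^{m-1}$. An unbiased estimate of this effect has standard deviation of order at least $\eps^mx^{-D_m/2}/\tau^{m-1}$. The two quantities are equal at $x=\delta_m$.

We now construct the estimators for (i) and (ii). They depend on $\alpha,\beta,\tau,g,\bar u$. By transposition we may assume that $\alpha\geq\beta$. Divide $Y$ and $\Theta$ by $\tau$, keeping the same names, so that $\lambda_k\in[g^2,g^{-2}]$ and the noise level is $\nu=\eps/\tau$. For a small constant $c_*>0$ specified in the Appendix, let
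\[
B=\lceil c_*\log_2(1/\eps)\rceil,\qquad\eta=2^{-B},\qquad M=\lceil1/c_*\rceil,\qquad N=2M+1.
\]
Generate independent standard Gaussian arrays $G_0,\ldots,G_{2M}$ with average $\bar G$. The arrays $Y^{(p)}=Y+\nu N^{1/2}(G_p-\bar G)$ are then independent observations of $\Theta$ with noise variance $N\nu^2$.

Say that row $i$ has \emph{level} $0$ if $i^\alpha\leq2^B/\tau$, and level $b>B$ if $2^{b-1}/\tau<i^\alpha\leq2^b/\tau$. Define the levels of columns in the same way with $\beta$. Let $J_0$ and $T_0$ be the numbers of rows and columns of level $0$, and $\Pi_0$ the projection on those rows. Write $\Theta_{[b,b']}$ for the part of $\Theta$ with row level $b$ and column level $b'$, and likewise for other arrays. The pilot kernel is
\[
\tilde K=Y^{(0)}_{[0,0]}Y^{(0)T}_{[0,0]}-N\nu^2T_0\Pi_0.
\]
Let $\tilde\lambda$ be its $k$th eigenvalue and $\tilde\phi$ a corresponding unit eigenvector. If $\tilde\lambda$ is not positive and simple, we return the estimate $1$. Otherwise let $S$ be the inverse of $\tilde K-\tilde\lambda I$ on $\tilde\phi^\perp$, with $S\tilde\phi=0$. Put $S^{(0)}=-\tilde\phi\tilde\phi^T$ and $S^{(l)}=S^l$ for $l\geq1$. With $\Delta=K-\tilde K$, the perturbation series are
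\begin{align}
\lambda_k&=\tilde\lambda+\sum_{q\geq1}\frac{(-1)^q}{q}\sum_{l_1+\cdots+l_q=q-1}\mathrm{tr}\big(\Delta S^{(l_1)}\cdots\Delta S^{(l_q)}\big), \label{ser1}\\
\phi_k\phi_k^T&=\tilde\phi\tilde\phi^T-\sum_{q\geq1}(-1)^q\sum_{l_0+\cdots+l_q=q}S^{(l_0)}\Delta S^{(l_1)}\cdots\Delta S^{(l_q)}, \label{ser2}
\end{align}
where all $l_i\geq0$ (Kato, 1976, Sections II.2 and VII.1). Their convergence is verified in the Appendix. Every trace in (\ref{ser1}) contains a factor $S^{(0)}$. So these traces, and the $(1,2)$ entries of the products in (\ref{ser2}), have up to sign the form
\begin{equation}
f^T\Delta S_1\Delta\cdots S_{q-1}\Delta f', \label{term}
\end{equation}
where each $S_i$ is some $S^{(l)}$, and each of $f,f'$ is $\tilde\phi$, $S^{(l)}e_1$ or $S^{(l)}e_2$. Substitute
\[
\Delta=\sum_{b,b',b''}\Delta_{bb'b''},\qquad
\Delta_{bb'b''}=\Theta_{[b,b']}\Theta_{[b'',b']}^T-1\{b=b'=b''=0\}\tilde K.
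\]
The $S_i$ preserve row levels, and $f,f'$ are supported on level $0$. Hence (\ref{term}) is the sum of
\begin{equation}
f^T\Delta_{b_0b_1b_2}S_1\Delta_{b_2b_3b_4}\cdots S_{q-1}\Delta_{b_{2q-2}b_{2q-1}b_{2q}}f' \label{path}
\end{equation}
over all \emph{paths} of levels $\mathbf b=(b_0,\ldots,b_{2q})$ with $b_0=b_{2q}=0$. We retain a path if its \emph{height} satisfies
\begin{equation}
h(\mathbf b):=\sum_{p=1}^{2q}\max(b_{p-1},b_p)\leq\log_2(1/\rho). \label{keep}
\end{equation}

The estimators are obtained from (\ref{ser1}) and (\ref{ser2}) by keeping only $q\leq M$ and the retained paths, and replacing the $p$th occurrence of $\Theta$ in (\ref{path}) by $Y^{(p)}$. We clip the results to $[g^2,g^{-2}]$ and $[-1,1]$, respectively, and undo the scaling. The number of retained paths is at most a power of $\log(1/\eps)$, and the matrices have size polynomial in $1/\eps$. The computation therefore takes polynomial time.

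\section{The elbows}

For $\tau=\eps^u$ with $0<u<u_*$, Theorem \ref{thm:lambda} gives the relative error $R_\lambda/\tau\asymp\eps^{\kappa(u)}$, where
\[
\kappa(u)=\min_{m\geq1}\Big\{\frac{2m^2}{2m+D_m}-mu\Big\}.
\]
For $u>u_*$ the relative error is of order one.

\begin{theorem}\label{thm:elbows}
For all $\alpha,\beta>0$, the function $\kappa$ is concave and piecewise linear on $(0,u_*)$. It has infinitely many pieces, which accumulate only at $u_*$, and
\[
\lim_{u\uparrow u_*}\kappa(u)=\frac{u_*^2}{2\max(\alpha,\beta)}>0.
\]
\end{theorem}

So the exponent changes slope infinitely often and then jumps to zero. Table 1 shows the first regimes when $\alpha=\beta=1$.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
Range of $u$ & Dominant order $m$ & $R_\lambda$\\ \hline
$(0,\,3/5]$ & 1 & $\eps$\\
$[3/5,\,13/20]$ & 2 & $\eps^{8/5}/\tau$\\
$[13/20,\,29/44]$ & 3 & $\eps^{9/4}/\tau^2$\\
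$[29/44,\,51/77]$ & 4 & $\eps^{32/11}/\tau^3$\\
$\vdots$ & $\vdots$ & $\vdots$\\
$(2/3,\,\infty)$ & & $\tau$\\ \hline
\end{tabular}
\caption{Minimax rate for a singular value of order $\tau=\eps^u$ when $\alpha=\beta=1$.}
\end{table}

For an anisotropic example take $\alpha=2$ and $\beta=1/2$, so that the surface is smooth in one variable and irregular in the other. The surface can be estimated at the rate $\eps^{4/9}$. The function $\psi_k$ can be recovered when $\tau\gg\eps^{1/2}$, and $\phi_k$ when $\tau\gg\eps^{8/13}$. For $1/2<u<8/13$, both $\phi_k$ and $\lambda_k^{1/2}/\tau$ can be estimated at polynomial rates, although no estimator of $\psi_k$ is uniformly consistent.

\section{Samples of surfaces}

Now let $X_1,\ldots,X_n$ be i.i.d.\ random surfaces that take values in $\mathcal B$ and have mean in $\mathcal F(\tau)$. Each is observed in independent white noise of level $\eps n^{1/2}$, so that the average has noise level $\eps$.

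\begin{theorem}\label{thm:sample}
Over all such distributions, uniformly in $n\geq1$, the minimax root mean squared errors for $\phi_k$ and $\lambda_k^{1/2}$ are of order
\[
\min\Big\{1,\ \frac a\tau+\frac{\delta^2}{\tau^2}+\frac1{\tau n^{1/2}}\Big\}\qquad\text{and}\qquad\min\big\{\tau,\ \tau\rho+n^{-1/2}\big\},
\]
the first for $0<\tau\leq\tau_0$ and the second for $\eps^{\bar u}\leq\tau\leq\tau_0$.
\end{theorem}

Theorems \ref{thm:phi} and \ref{thm:lambda} also have a version for grids. Suppose that $\mu$ is observed $n$ times on an $N_1\times N_2$ grid with independent $N(0,\sigma^2)$ errors, as in the simulations of Gervini (2012). Discrete orthogonal transforms give (\ref{model}) for $i\leq N_1$ and $j\leq N_2$, with $\eps=\sigma(nN_1N_2)^{-1/2}$. Define the class and the components from this finite array. The upper bounds still hold, since the missing entries can be filled with simulated noise. The lower bounds hold if $N_1\geq C\eps^{-1/\alpha}$ and $N_2\geq C\eps^{-1/\beta}$, since our priors then fit in the array. This is the case for large square grids with fixed $n$ and $\sigma$ when $\alpha,\beta>1$.

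\appendix
\section{Appendix}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We use the following standard bounds. Let $Z$ be a $J\times T$ matrix with independent centered Gaussian columns whose covariances are at most $I$. Let $A$ be a fixed matrix with $\|A\|\leq1$ and rank at most $J$. For $y\geq1$, with probability at least $1-Ce^{-yJ}$,
\begin{equation}
\|AZ^T\|\leq CyJ^{1/2},\qquad\|ZZ^T-\E ZZ^T\|\leq Cy\{(JT)^{1/2}+J\}. \label{gauss}
\end{equation}
They follow from the Gaussian tail bound and Bernstein's inequality, applied on $1/4$-nets of spheres in dimension at most $J$ (Vershynin, 2018, Chapter 4).

The first lemma is a relative perturbation bound, which prevents strong components from spoiling a weak one. See Jirak and Wahl (2023) for a general theory of such bounds.

\begin{lemma}\label{lem:pert}
Let $K$ be compact and nonnegative, with $g^2\leq\lambda_k\leq g^{-2}$ and $|\lambda_l-\lambda_k|\geq g^2$ for $l\neq k$. Let $\tilde K$ be symmetric of finite rank, and
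\[
\zeta=\|(I+K)^{-1/2}(\tilde K-K)(I+K)^{-1/2}\|.
\]
If $\zeta$ is less than a constant depending on $g$, then the $k$th eigenvalue $\tilde\lambda$ of $\tilde K$ is simple, lies within $C\zeta$ of $\lambda_k$, and is at distance at least $3g^2/4$ from the rest of the spectrum. Its unit eigenvector satisfies $\min_\pm\|\tilde\phi\pm\phi_k\|\leq C\zeta$.
\end{lemma}

\noindent\textbf{Proof.} We have $(1-\zeta)(I+K)\preceq I+\tilde K\preceq(1+\zeta)(I+K)$, so the max-min principle gives the statements about eigenvalues. It also follows that $\|(I+K)^{1/2}\tilde\phi\|^2\leq(1+\tilde\lambda)/(1-\zeta)\leq C$. The identity $(\tilde\lambda I-K)\tilde\phi=(\tilde K-K)\tilde\phi$ then gives $\|(I+K)^{-1/2}(\tilde\lambda I-K)\tilde\phi\|\leq C\zeta$. On $\phi_k^\perp$ the operator $(I+K)^{-1/2}(\tilde\lambda I-K)$ has spectrum bounded away from zero. So the projection of $\tilde\phi$ on $\phi_k^\perp$ has norm at most $C\zeta$. $\blacksquare$

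\medskip
The second lemma is a case of the information-percolation bound of Polyanskiy and Wu (2019) and Abbe and Boix-Adser\`a (2020). We include a proof, using their edge-by-edge comparison.

\begin{lemma}\label{lem:perc}
Each vertex $v$ of a finite graph carries a sign $\xi_v$. The signs in a set $V_0$ are known, and the others are independent and uniform. On each edge $e=\{v,v'\}$ we observe $\pi_e^{1/2}\xi_v\xi_{v'}+Z_e$, with independent $N(0,1)$ errors. Then, for $o\notin V_0$,
\[
\E\,\Var(\xi_o\mid\text{observations})\geq1-\sum_{P}\prod_{e\in P}\pi_e,
\]
where $P$ ranges over the self-avoiding paths from $o$ that end at their first vertex in $V_0$.
\end{lemma}

\noindent\textbf{Proof.} Fix an edge $e=\{v,v'\}$, let $U=\xi_v\xi_{v'}$, and condition on the observations on all other edges. Since $U$ takes two values, $\E(\xi_o\mid U)=t_0+t_1U$ for some $t_0,t_1$. If an observation $O$ depends on the signs only through $U$, it therefore lowers the expected variance of $\xi_o$ by $t_1^2\Var\{\E(U\mid O)\}$.

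For the Gaussian observation and nondegenerate $U$, we have $\E(U\mid O)=F(O)$ with $F(y)=\tanh(\pi_e^{1/2}y+t_2)$ for some $t_2$. As $F$ is $\pi_e^{1/2}$-Lipschitz,
\[
\Var F(O)=\mathrm{Cov}\{U,F(O)\}=\tfrac12\E\{F(Z_e+\pi_e^{1/2})-F(Z_e-\pi_e^{1/2})\}\Var U\leq\pi_e\Var U.
\]
Also $\Var F(O)\leq\Var U$. An observation that reveals $U$ with probability $\min(\pi_e,1)$, and otherwise reveals nothing, has $\Var\{\E(U\mid O)\}=\min(\pi_e,1)\Var U$. Substituting it cannot increase the expected posterior variance of $\xi_o$.

Make this substitution on every edge in turn. If $o$ is not joined to $V_0$ by revealed edges, then reversing all signs in its component preserves the observations, and its posterior variance is one. A union bound over paths completes the proof. $\blacksquare$

\medskip
In all lower bounds we add $\Theta_*=4\tau\sum_{l=1}^{k-1}e_{l+2}e_{l+1}^T$ to the matrices displayed. Their leading component is then the $k$th component of the sum. A \emph{sign vector} on a block of $J$ indices has independent uniform entries $\pm J^{-1/2}$ on that block and zeros elsewhere. Different sign vectors are independent. Row blocks are disjoint and placed consecutively after index $k+1$, and so are column blocks. Consider a bounded number of blocks, with $\lceil y^{-1/\alpha}\rceil$ rows or $\lceil y^{-1/\beta}\rceil$ columns each, where $y\leq1$. They involve only weights $i^{2\alpha}+j^{2\beta}\leq Cy^{-2}$. Hence a perturbation of Frobenius norm $cy$ on these indices keeps our matrices in $\mathcal B$, if $c$ and $\tau_0$ are small.

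\subsection{Proof of Theorem \ref{thm:phi}}

\emph{Upper bound.} We may assume that $\tau\geq\max(a,\delta)$. Let $Q=(K+\tau^2I)^{-1/2}$, so that $\|Q\|\leq1/\tau$ and $\|Q\Theta\|\leq1$. Let $\zeta=\|Q(\hat K-K)Q\|$. Lemma \ref{lem:pert}, applied to $K/\tau^2$, gives $\min_\pm\|\hat\phi_k\pm\phi_k\|\leq C\zeta$ when $\zeta$ is small, and otherwise this inequality is trivial. It remains to bound $\E\zeta^2$.

Let $\Theta'$ consist of the rows of $\Theta$ with $i^\alpha\leq1/a$. Then $\|\Theta-\Theta'\|_F\leq La$, and so $\|Q(K-\Theta'\Theta'^T)Q\|\leq Ca/\tau$. Denote the $j$th columns of $\Theta$ and $\Theta'-\Theta_\Lambda$ by $\theta_j$ and $d_j$. We have
\[
\|\Theta'\Theta'^T-\Theta_\Lambda\Theta_\Lambda^T\|\leq2\sum_j\|\theta_j\|\,\|d_j\|.
\]
The columns with $j^\beta>1/\delta$ contribute at most $2L^2\delta^2$. In the other columns, $d_j$ is supported where $i^\alpha j^\beta>\delta^{-2}$, so $\|d_j\|\leq\delta^2j^\beta(\sum_ii^{2\alpha}\theta_{ij}^2)^{1/2}$. By the Cauchy--Schwarz inequality they also contribute at most $2L^2\delta^2$. Therefore
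\begin{equation}
\|Q(K-\Theta_\Lambda\Theta_\Lambda^T)Q\|\leq C(a/\tau+\delta^2/\tau^2), \label{bias}
\end{equation}
and in particular $\|Q\Theta_\Lambda\|\leq C$. Next,
\[
\hat K-\Theta_\Lambda\Theta_\Lambda^T=\eps(\Theta_\Lambda Z_\Lambda^T+Z_\Lambda\Theta_\Lambda^T)+\eps^2(Z_\Lambda Z_\Lambda^T-\E Z_\Lambda Z_\Lambda^T).
\]
At most $J_a=a^{-1/\alpha}$ rows are used, and $\eps J_a^{1/2}=a$. By (\ref{gauss}), the first term contributes at most $Ca/\tau$ to $\E^{1/2}\zeta^2$.

For the second term, group together the columns that have between $J$ and $2J-1$ entries in $\Lambda$, for $J=1,2,4,\ldots$ up to $J_a$. With $J_\delta=\delta^{-1/\alpha}$, the size of such a group is
\[
T_J\leq\delta^{-1/\beta}\min\{1,(J_\delta/J)^{\alpha/\beta}\}.
\]
If $\alpha\leq\beta$, then $J_a\leq J_\delta$. If $\alpha>\beta$, the resulting bound on $JT_J$ decreases geometrically for $J>J_\delta$. In both cases $\sum_J(JT_J)^{1/2}\leq C\delta^{-D}$, and also $\sum_JJ\leq2J_a$. Since $\eps^2\delta^{-D}=\delta^2$, (\ref{gauss}) shows that the second term contributes at most $C(\delta^2+a^2)/\tau^2$. Together with (\ref{bias}), this proves the upper bound.

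\emph{Lower bound.} In the two priors below, $\phi_k=(1-t^2)^{1/2}e_1+tv$, where $v$ is a sign vector and $0<t\leq1/2$ is not random. Choose the sign of an estimator so that $\langle\hat\phi,e_1\rangle\geq0$. Then $\|\hat\phi+\phi_k\|\geq1/2$, and so $\|\hat\phi-\phi_k\|\leq5\min_\pm\|\hat\phi\pm\phi_k\|$. It follows that $R_\phi\geq ct$ if each sign in $v$ has expected posterior variance at least $1/2$.

First take $(\tau e_1+xv)e_1^T$, where $x=c\min(a,\tau)$ and $v$ is a sign vector on $J=\lceil a^{-1/\alpha}\rceil$ rows. This prior is supported on $\mathcal F(\tau)$, and $t\asymp x/\tau$. Each sign is joined to a known vertex by one edge, with $\pi_e=x^2/(\eps^2J)\leq c^2$. Lemma \ref{lem:perc} shows that $R_\phi$ is at least a constant times $\min(1,a/\tau)$.

Next take $\tau e_1e_1^T+x(e_1+v)w^T$, where $x=c\min(\delta,\tau)$, and $v,w$ are sign vectors on $J=\lceil\delta^{-1/\alpha}\rceil$ rows and $T=\lceil\delta^{-1/\beta}\rceil$ columns. In the basis $(e_1,v)$ the kernel is
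\[
\begin{pmatrix}\tau^2+x^2&x^2\\x^2&x^2\end{pmatrix},
\]
so the prior is supported on $\mathcal F(\tau)$ and $t\asymp x^2/\tau^2$. Reveal all signs in $v$ except one. A path from the remaining sign goes to a sign in $w$, and from there to a known vertex. The sum in Lemma \ref{lem:perc} is at most
\[
T\cdot\frac{x^2}{\eps^2JT}\cdot\frac{2x^2}{\eps^2T}=\frac{2x^4}{\eps^4JT}\leq2c^4.
\]
Hence $R_\phi$ is also at least a constant times $\min(1,\delta^2/\tau^2)$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:lambda}: lower bounds}

Assume that $\alpha\geq\beta$. In the range of (i), let $\omega=\delta/\tau\leq\eps^{u_*-\bar u}$. Since $(\delta_m/\tau)^m\leq\omega^m$ and $\tau\leq1$,
\begin{equation}
\eps\leq\rho\leq\omega, \label{rhobounds}
\end{equation}
and the maximum in (\ref{rho}) is attained at some $m\leq1/(u_*-\bar u)$. It is therefore enough to treat each fixed $m$.

\emph{The chain.} Let $x=c\delta_m$, $J=\lceil\delta_m^{-1/\alpha}\rceil$ and $T=\lceil\delta_m^{-1/\beta}\rceil$. We define unit vectors $w_0,\ldots,w_m$, indexed by rows when the subscript is even and by columns when it is odd. For $0<i<m$, let $w_i$ be a sign vector on a block of $n_i$ indices, where $n_i=J$ for even $i$ and $n_i=T$ for odd $i$. Let $w_0=e_1$. Let $w_m=\xi e_2$ for even $m$ and $w_m=\xi e_1$ for odd $m$, where $\xi$ is one more uniform sign. Put $n_0=n_m=1$ and
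\[
\Xi=x\,(w_0w_1^T+w_2w_1^T+w_2w_3^T+w_4w_3^T+\cdots),
\]
with one term for each of the $m$ consecutive pairs. Thus
\begin{equation}
n_1\cdots n_{m-1}\geq\delta_m^{-D_m}=(\delta_m/\eps)^{2m},\qquad JT\geq\delta_m^{-2D}\geq(\delta_m/\eps)^4, \label{sizes}
\end{equation}
where the last inequality holds because $\delta_m\leq\delta$.

Suppose that $\Theta$ is $\Xi$ plus a known matrix. This is the setting of Lemma \ref{lem:perc}, for a graph with layers $0,\ldots,m$ of sizes $n_i$. Layer $0$ is known, and the edges between consecutive layers have $\pi_e=x^2/(\eps^2n_in_{i+1})$. After summing over its destination, a step that leaves layer $i$ in a given direction has weight at most $x^2/(\eps^2n_i)$.

A self-avoiding path from layer $m$ to layer $0$ visits each end layer once. If it has $m+2j$ steps, these consist of one step down from each of the layers $m,\ldots,1$, together with $j$ pairs of opposite steps between adjacent interior layers. There are at most $2^{m+2j}$ sequences of directions. By (\ref{sizes}), the sum over paths is at most
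\[
\frac{(x/\eps)^{2m}}{n_1\cdots n_{m-1}}\sum_{j\geq0}2^{m+2j}\Big(\frac{x^4}{\eps^4JT}\Big)^j\leq(2c^2)^m\sum_{j\geq0}(4c^4)^j\leq\frac12
\]
for small $c$. Hence $\E\,\Var(\xi\mid Y)\geq1/2$. If a functional depends only on $\xi$ under the prior, and its two values differ by $d$, its Bayes mean squared error is at least $d^2/8$.

\emph{Part (i).} Take $2^{-1/2}\tau(e_1+e_2)e_1^T+\Xi$. Since $y=x/\tau\to0$, this prior is supported on $\mathcal F(\tau)$. Divide the matrix by $\tau$. Its nonzero singular values are then the positive eigenvalues of the adjacency matrix of a weighted bipartite graph. The vertices are rows $1$ and $2$, column $1$, and the vectors $w_1,\ldots,w_{m-1}$. Column $1$ is joined to the two rows with weight $2^{-1/2}$. The chain edges have weight $y$, except for the last, which has weight $\xi y$. In particular the singular values depend only on $\xi$.

Let $p_\xi$ be the characteristic polynomial and $z_\xi\in[1/2,2]$ its largest root. For $m\geq2$ the graph has exactly one cycle. It contains all vertices if $m$ is even, and all except row $2$ if $m$ is odd. The only terms of the determinant that depend on $\xi$ are those that traverse this cycle, in either direction. Therefore
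\[
p_{-1}(z)-p_{1}(z)=\begin{cases}2y^m,&m\text{ even},\\2^{3/2}y^mz,&m\text{ odd},\end{cases}
\]
and direct calculation gives the same formula for $m=1$. So $|p_{-1}(z_1)|\geq y^m$, while $p_{-1}(z_{-1})=0$ and $|p_{-1}'|\leq C$ on $[0,2]$. It follows that $|z_1-z_{-1}|\geq y^m/C$. Hence $R_\lambda$ is at least a constant times $\tau(\delta_m/\tau)^m$.

\emph{Part (ii).} Take $\tau e_2e_1^T+\Xi$ instead. The graph is now a path, with row $1$ at one end. Changing $\xi$ amounts to reversing the signs of the vertices $w_0,\ldots,w_{m-1}$, so it reverses the sign of $\langle\phi_k,e_1\rangle\langle\phi_k,e_2\rangle$. For $\xi=1$ the leading unit eigenvector of the graph is nonnegative, and its eigenvalue is at most $2$. Its entries at row $2$ and column $1$ are at least $1/2$, because $y$ is small. By the eigenvalue equation, each entry along the chain is at least $y/2$ times its neighbor. The entry at row $1$ is thus at least $(y/2)^m/2$. Hence $R_c$ is at least a constant times $(\delta_m/\tau)^m$.

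\emph{Part (iii).} Here we use the standard second-moment argument for spiked matrices (e.g.\ Banks et al., 2018). Let $P_t$ be the law of the data under the prior $t\tau vw^T$, where $v,w$ are sign vectors on $J=\lceil\delta^{-1/\alpha}\rceil$ rows and $T=\lceil\delta^{-1/\beta}\rceil$ columns. For $t=1,2$ and $\tau\leq c_0\delta$, the prior is supported on $\mathcal F(\tau)$ and $\lambda_k^{1/2}=t\tau$. Let $v',w'$ be independent copies of $v,w$. Normalized sums of signs are sub-Gaussian, so
\[
1+\chi^2(P_t,P_0)=\E\exp\Big(\frac{t^2\tau^2}{\eps^2}\langle v,v'\rangle\langle w,w'\rangle\Big)\leq\Big(1-\frac{t^4\tau^4}{\eps^4JT}\Big)^{-1/2}\leq(1-16c_0^4)^{-1/2}.
\]
For small $c_0$ the total variation distance between $P_1$ and $P_2$ is at most $1/2$, which gives $R_\lambda\geq c\tau$. The estimator $0$ gives the matching upper bound. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:lambda}: upper bounds}

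We use the normalization of Section 4, with $\alpha\geq\beta$. Step 1 is a counting bound, which also determines $c_*$. The remaining steps bound the Taylor remainder, the bias and the variance.

\emph{Step 1: a counting bound.} Put
\[
r_\ell=D_\ell/\ell,\qquad r_\ell^*=\max_{j<\ell}r_j\ \ (\ell\geq2),\qquad v_\ell=\nu^{2\ell}\tau^{-D_\ell}.
\]
We have $r_\ell\leq D-1/(\alpha\ell)$, with equality for even $\ell$. Hence $r_\ell^*<r_\ell$ for even $\ell$, and $r_\ell^*=r_{\ell-1}$ for odd $\ell\geq3$. The definition of $\delta_\ell$ gives
\begin{equation}
v_\ell=\{(\delta_\ell/\tau)^\ell\}^{2+r_\ell}\leq\min(\rho^{2+r_\ell},\omega^{2\ell}). \label{vl}
\end{equation}
We claim that there is $c_1>0$, depending only on $\alpha,\beta,\bar u$, such that
\begin{equation}
v_\ell\,\rho^{-2-r_\ell^*}\leq\eps^{c_1\ell}\qquad\text{for all }\ell\geq2. \label{slack}
\end{equation}
For even $\ell$ the left side is at most $\rho^{r_\ell-r_\ell^*}$. For odd $\ell$ it is at most $v_\ell/v_{\ell-1}=\nu^2\tau^{-1/\alpha}\leq\nu^2\tau^{-D}=\omega^{2+D}$. By (\ref{rhobounds}), it is thus bounded by a positive power of $\eps$ for each $\ell$. It is also at most $\omega^{2\ell}\eps^{-2-D}$, which is at most $\eps^{(u_*-\bar u)\ell}$ once $\ell\geq(2+D)/(u_*-\bar u)$. This proves (\ref{slack}). We now fix
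\[
c_*=\tfrac12\min(\beta c_1,\ u_*-\bar u).
\]

A \emph{run} of length $\ell$ is a sequence of $\ell-1$ levels $b_1,\ldots,b_{\ell-1}$, each marked as a row or a column, in which no two consecutive marks are columns. Let $\gamma_i=1/\alpha$ for a row and $\gamma_i=1/\beta$ for a column. With $b_0=b_\ell=0$, the height and the weight of the run are
\[
h=\sum_{i=1}^\ell\max(b_{i-1},b_i),\qquad V=\nu^{2\ell}\prod_{i=1}^{\ell-1}\big(2^{\max(b_i,B)}/\tau\big)^{\gamma_i}.
\]
We show that, for each fixed $\ell$,
\begin{equation}
\sum_{\text{runs of length }\ell,\ h\leq\log_2(1/\rho)}V^{1/2}\leq C\rho. \label{runs}
\end{equation}
For $\ell=1$ the sum is $\nu\leq\rho$. Let $\ell\geq2$, and write $b_{\min}=\min_{0<i<\ell}b_i$ and $d=h-\ell b_{\min}$. Any $j-1$ consecutive exponents $\gamma_i$ add up to at most $D_j$.

For each integer $y\geq1$, split $\{i:b_i\geq y\}$ into maximal intervals. An interval with $j-1$ elements meets exactly $j$ of the pairs $\{i-1,i\}$, and different intervals meet different pairs. At this value of $y$ it therefore contributes $j$ to $h$, and at most $jr_j$ to $\sum\gamma_ib_i$. For $y\leq b_{\min}$ there is one interval, with $j=\ell$. For larger $y$ all intervals have $j<\ell$. Summing over $y$ gives
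\begin{equation}
\sum_i\gamma_ib_i\leq r_\ell(h-d)+r_\ell^*d. \label{layer}
\end{equation}

Suppose first that $b_{\min}=0$ or $r_\ell\leq r_\ell^*$. Then (\ref{layer}) is at most $r_\ell^*h$, and (\ref{slack}) gives
\[
V\leq\eta^{-\ell/\beta}v_\ell\rho^{-r_\ell^*}\leq C\rho^2\eps^{c_1\ell/2}.
\]
There are $O(\log^\ell(1/\eps))$ runs in the sum, so these runs contribute $O(\rho)$.

For the remaining runs, all $b_i>B$ and $r_\ell>r_\ell^*$. Hence $V\leq v_\ell2^{r_\ell h-(r_\ell-r_\ell^*)d}$. The pair $(h,d)$ determines $b_{\min}$, and $b_i\leq b_{\min}+d$ for all $i$. So at most $\{2(d+1)\}^\ell$ runs share a given pair. The sum over $d$ converges, and the sum over $h$ is geometric because $r_\ell>0$. These runs contribute at most $C(v_\ell\rho^{-r_\ell})^{1/2}\leq C\rho$, by (\ref{vl}). This proves (\ref{runs}).

\emph{Step 2: the pilot and the remainder.} For $(b,b')\neq(0,0)$, write
\begin{equation}
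\|\Theta_{[b,b']}\|_F=2^{-\max(b,b')}A_{bb'}, \label{blocks}
\end{equation}
and put $A_{00}=1$. The definition of $\mathcal B$ gives $\|A\|_F^2\leq1+4L^2$ and $\|\Theta-\Theta_{[0,0]}\|_F\leq C\eta$. Let $W=I+\Theta_{[0,0]}\Theta_{[0,0]}^T$. This operator preserves row levels, and $\|W^{-1/2}\Theta_{[0,0]}\|\leq1$.

We have $J_0\leq T_0$ and $\nu^4J_0T_0\leq\omega^{4+2D}\eta^{-2D}\leq\eta^4$, because $\omega\leq\eta$. Thus $\nu J_0^{1/2}\leq\eta$ and $\nu^2(J_0T_0)^{1/2}\leq\eta^2$. By (\ref{gauss}), outside an event of probability at most $Ce^{-J_0}$,
\begin{equation}
\|W^{-1/2}\Delta_{000}W^{-1/2}\|\leq C\eta,\qquad\text{and hence}\qquad\|W^{-1/2}\Delta W^{-1/2}\|\leq C\eta. \label{pilot}
\end{equation}
Since $J_0$ is at least a positive power of $1/\eps$ and the estimators are clipped, the exceptional event contributes $O(\rho^2)$ to the mean squared errors. From now on we condition on a pilot that satisfies (\ref{pilot}).

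The quadratic forms of $W$, $I+K$ and $I+\tilde K$ agree up to factors $1+O(\eta)$, so Lemma \ref{lem:pert} applies. Let $\Gamma$ be the circle of radius $g^2/2$ around $\tilde\lambda$. By the spectral theorem for $\tilde K$, for $z\in\Gamma$ and for the factors in (\ref{term}) with $q\leq M$,
\begin{equation}
\|W^{1/2}(zI-\tilde K)^{-1}W^{1/2}\|+\|W^{1/2}S_iW^{1/2}\|+\|W^{1/2}f\|+\|W^{1/2}f'\|\leq C. \label{bounded}
\end{equation}
By (\ref{pilot}), (\ref{bounded}) and a Neumann series, $\|(zI-\tilde K-t\Delta)^{-1}\|\leq C$ for $z\in\Gamma$ and complex $|t|\leq c/\eta$. So $\tilde K+t\Delta$ has exactly one eigenvalue inside $\Gamma$, and it is simple. This eigenvalue and its spectral projection are bounded analytic functions of $t$ on that disk, equal to $\lambda_k$ and $\phi_k\phi_k^T$ at $t=1$. Their Taylor series at $t=0$, evaluated at $t=1$, are (\ref{ser1}) and (\ref{ser2}). By Cauchy's estimates, the terms with $q>M$ add up to $O(\eta^{M+1})$, and $\eta^{M+1}\leq\eps\leq\rho$.

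A bounded number of expressions (\ref{term}) remain. It suffices to show that each is estimated with bias and standard deviation $O(\rho)$.

\emph{Step 3: bias.} The copies $Y^{(p)}$ are independent of each other and of the pilot, so each retained path is estimated without bias. By (\ref{blocks})--(\ref{bounded}), the absolute value of (\ref{path}) is at most
\[
C\,2^{-h(\mathbf b)}A_{b_0b_1}A_{b_2b_1}A_{b_2b_3}\cdots A_{b_{2q}b_{2q-1}}.
\]
A discarded path has $2^{-h(\mathbf b)}<\rho$. The discarded paths therefore contribute at most $C\rho\,\{(AA^T)^q\}_{00}\leq C\rho\|A\|_F^{2q}\leq C\rho$.

\emph{Step 4: variance.} Expand each $Y^{(p)}$ as signal plus noise. The centered estimator becomes a sum over pairs $(\mathbf b,H)$, where $\mathbf b$ is a retained path and $H\subset\{1,\ldots,2q\}$ is the nonempty set of positions at which noise is chosen. If $|H|=j$, the corresponding term has the form
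\[
(N^{1/2}\nu)^j\,F_0Z_1F_1Z_2\cdots Z_jF_j.
\]
Here the $Z_i$ are independent standard Gaussian matrices of the relevant block sizes. The \emph{links} $F_i$ are fixed, $F_0$ being a row vector and $F_j$ a column vector. Integrating out the $Z_i$ one at a time shows that the second moment of the term is
\begin{equation}
(N\nu^2)^j\prod_{i=0}^j\|F_i\|_F^2. \label{moment}
\end{equation}

Insert $W^{-1/2}W^{1/2}$ next to each $S_i$, $f$ and $f'$. Every link is then a product of factors of bounded norm, by (\ref{blocks})--(\ref{bounded}). Call a link \emph{small} if it contains a signal block $\Theta_{[b,b']}$ with $(b,b')\neq(0,0)$. By (\ref{blocks}), a small link has $\|F_i\|_F\leq C\eta$. An end link that is not small has $\|F_i\|_F\leq C$. An interior link that is not small is of one of two kinds.
\begin{enumerate}
\item[(a)] It lies between two adjacent noise positions, at a single row or column level $b$ of the path. Then $\|F_i\|_F^2$ is at most $C$ times the number of indices at that level. We give the link that level and that mark.
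\item[(b)] It contains $\Theta_{[0,0]}$, its transpose, or $\Delta_{000}$. Then all levels along it are $0$ and its rank is at most $J_0$, so $\|F_i\|_F^2\leq CJ_0$. We mark it as a row of level $0$.
\end{enumerate}
In both cases $\|F_i\|_F^2\leq C(2^{\max(b,B)}/\tau)^\gamma$, where $b$ is the assigned level and $\gamma$ is the exponent of the mark.

Cut the sequence of noise positions at the small interior links. A piece with $\ell$ noise positions has $\ell-1$ interior links. No two consecutive ones are marked as columns, because each noise block has one row side. So each piece defines a run. Its height is at most $h(\mathbf b)$, since each of its terms is at most the term of (\ref{keep}) at the corresponding noise position. Thus (\ref{moment}) is at most $C$ times the product of the weights of the runs, times $\eta^2$ for each small link.

If there is a small link, apply (\ref{runs}) to each run separately. There is at least one run and $\rho\leq1$, so the term has standard deviation at most $C\eta\rho$. There are $O(\log^{2q}(1/\eps))$ pairs $(\mathbf b,H)$, and $\eta\leq\eps^{c_*}$. These standard deviations therefore add up to $O(\rho)$.

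If there is no small link, there is a single run, and all levels of $\mathbf b$ other than those at links of kind (a) are $0$. So $H$ and the run determine $\mathbf b$. For each of the fewer than $2^{2q}$ sets $H$, (\ref{runs}) bounds the sum of the standard deviations by $C\rho$.

The triangle inequality in $L^2$ now bounds the standard deviation of the estimator by $C\rho$. Clipping does not increase the error, and the square root is Lipschitz on $[g^2,g^{-2}]$. Undoing the scaling gives $R_\lambda\leq C\tau\rho$ and $R_c\leq C\rho$. The auxiliary randomization can be removed by taking conditional expectations given $Y$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:elbows}}

Write $\kappa=\min_m\kappa_m$, where $\kappa_m(u)=m\{2/(2+r_m)-u\}$ and $r_m=D_m/m<D$. Since $\kappa_m(u)\geq m(u_*-u)$, only finitely many $m$ matter on any interval $(0,\bar u]$ with $\bar u<u_*$. So $\kappa$ is concave and has finitely many linear pieces there. Next,
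\[
\kappa_m(u_*)=\frac{2m(D-r_m)}{(2+r_m)(2+D)},
\]
and $m(D-r_m)\geq1/\max(\alpha,\beta)$, with equality for even $m$. Hence every $\kappa_m(u_*)$ is strictly greater than $\kappa_*=u_*^2/\{2\max(\alpha,\beta)\}$, and $\kappa_m(u_*)\to\kappa_*$ along even $m$. The $\kappa_m$ are decreasing functions, so $\lim_{u\uparrow u_*}\kappa(u)=\inf_m\kappa_m(u_*)=\kappa_*$. This infimum is not attained. The minimizing $m$ therefore tends to infinity as $u\uparrow u_*$, and the slope $-m$ takes infinitely many values. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:sample}}

The sample mean $\bar X$ lies in $\mathcal B$, and $\E\|\bar X-\Theta\|_F^2\leq L^2/n$. The event $\|\bar X-\Theta\|_F\leq g\tau/4$ fails with probability at most $C/(n\tau^2)$. On this event, Weyl's inequality shows that $\bar X$ belongs to $\mathcal F(\tau)$ with $g/2$ in place of $g$. Its $k$th singular value is within $\|\bar X-\Theta\|_F$ of $\lambda_k^{1/2}$. By the Davis--Kahan theorem, applied to the symmetric dilations, its $k$th left singular vector is within $C\|\bar X-\Theta\|_F/\tau$ of $\pm\phi_k$.

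Condition on the sample and apply the estimators of Sections 3 and 4, with $g/2$, to the averaged data. Their errors never exceed $2$ and $C\tau$, respectively. Combining the bounds on the event above and on its complement gives both upper bounds.

For the lower bounds, degenerate distributions give the rates of Theorems \ref{thm:phi} and \ref{thm:lambda}, because the average is then sufficient. To obtain the sampling term, take
\[
X=\Theta_*+\tau e_1e_1^T+c\,\xi\,e_ie_1^T,
\]
where $\xi$ is a sign with mean $\pm c\min(\tau,n^{-1/2})$. The Kullback--Leibler divergence between the two laws of the sample is $O(c^2)$, even without noise. For $i=1$ the two values of $\lambda_k^{1/2}$ differ by a constant times $\min(\tau,n^{-1/2})$. For $i=2$ the two eigenfunctions are at distance of order $\min\{1,1/(\tau n^{1/2})\}$, even after a change of sign. Le Cam's two-point bound completes the proof. $\blacksquare$

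\section*{References}

\begin{description}
\item Abbe, E., and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 30, 1066--1090.

\item Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory}, 64, 4872--4894.

\item Bickel, P. J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a}, Ser. A, 50, 381--393.

\item Birg\'e, L., and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23, 11--29.

\item Cai, T. T., and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics}, 46, 60--89.

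\item Donoho, D. L., and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. \emph{Journal of Complexity}, 6, 290--323.

\item Gervini, D. (2012). The functional singular value decomposition for bivariate stochastic processes. arXiv:1211.7336.

\item Han, R., Shi, P., and Zhang, A. R. (2024). Guaranteed functional tensor singular value decomposition. \emph{Journal of the American Statistical Association}, 119, 995--1007.

\item Huang, J. Z., Shen, H., and Buja, A. (2009). The analysis of two-way functional data using two-way regularized singular value decompositions. \emph{Journal of the American Statistical Association}, 104, 1609--1620.

\item Ingster, Y., and Stepanova, N. (2011). Estimation and detection of functions from anisotropic Sobolev classes. \emph{Electronic Journal of Statistics}, 5, 484--506.

\item Jirak, M., and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \emph{Advances in Mathematics}, 412, 108808.

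\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators} (2nd edition). Berlin: Springer-Verlag.

\item Kerkyacharian, G., and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics}, 24, 485--507.

\item Koltchinskii, V., and Rangel, P. (2013). Low rank estimation of smooth kernels on graphs. \emph{Annals of Statistics}, 41, 604--640.

\item Koltchinskii, V., and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57, 351--386.

\item Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1738. Berlin: Springer-Verlag.

\item Polyanskiy, Y., and Wu, Y. (2019). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2, 1--24.

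\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. Institute of Mathematical Statistics, pp. 335--421.

\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge: Cambridge University Press.

\item Yan, S., and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

\item Zhang, A. R., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Annals of Statistics}, 50, 53--80.
\end{description}

\end{document}
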